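\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\past}[1]{\overleftarrow{#1}}
\newcommand{\fut}[1]{\overrightarrow{#1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\title{Maximal Predictive Information Rate in Noisily Observed Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the predictive information rate (PIR) of a stationary process can be when it is observed through memoryless noise. Among all processes with excess entropy at most $L$, the supremum is $C-\frac{V}{2L}(\log L+O(\log\log L))$, where $C$ is the capacity of the observation channel and $V>0$ is its dispersion. Hidden Markov processes with $e^L$ states attain this. The result holds for additive Gaussian noise under a power constraint and for finite channels. We also find the exact second-order limit on the information carried by a signal of memory $L$ and entropy rate $C-\theta V/2L$: the least possible shortfall from capacity is asymptotically $\frac{V}{2L}\,\theta/(1-e^{-\theta})$. This is a counterpart of Strassen's coding theorem in which the number of states replaces the block length. Among Gaussian signals the PIR is maximised by a flat band-limited spectrum, and stays strictly below capacity.
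\end{abstract}

\section{Introduction}

The \emph{predictive information rate} (PIR) was proposed by Abdallah and Plumbley \cite{AP09} as a measure of temporal structure. It records how much one more observation of a random sequence reveals about what is still to come. For a stationary process $Z$ with law $\mu$, write $\past Z_t$ and $\fut Z_t$ for the variables strictly before and strictly after time $t$. The entropy rate, the residual or erasure entropy rate \cite{VW}, the multi-information rate and the PIR are
\begin{align*}
h_\mu&=H(Z_0|\past Z_0), & r_\mu&=H(Z_0|\past Z_0,\fut Z_0),\\
\rho_\mu&=H(Z_0)-h_\mu, & b_\mu&=I(Z_0;\fut Z_0|\past Z_0)=h_\mu-r_\mu .
\end{align*}
The memory of the process is measured by its excess entropy, or predictive information \cite{CP,BNT},
\[
E_Z=I(\past Z_0;Z_0,\fut Z_0).
\]
Logarithms are natural, and $H$ denotes differential entropy for continuous variables.

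A measure of complexity is tested by asking which processes maximise it. With perfect observations the answers for the PIR are degenerate. On a finite alphabet one parity check on a long block is enough \cite{AP10}, and for Gaussian processes the PIR is already unbounded on first-order moving averages \cite{AP12}. Abdallah and Plumbley \cite{AP12} attributed the latter to infinite precision. They proposed that one should observe only $Z_t=X_t+N_t$, with $N$ white Gaussian noise, and left the resulting hidden Markov problem open. We solve the maximisation problem in that setting.

A stationary \emph{signal} $X$ is observed through a memoryless channel: given $X$, the $Z_t$ are independent with densities $W(\cdot|X_t)$. We treat two observation models.
\begin{itemize}
\item[(G)] $Z_t=X_t+N_t$ with $N_t$ standard normal. Signals must satisfy $\E X_0^2\le P$, where $P>0$.
\item[(F)] $W$ is a channel between finite alphabets. All stationary signals are allowed.
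\end{itemize}
Let $C$ be the capacity and $q$ the capacity-achieving output law. Put
\[
\iota(x,z)=\log\frac{W(z|x)}{q(z)},
\]
and let $d(x)$ and $v(x)$ be the mean and variance of $\iota(x,\cdot)$ under $W(\cdot|x)$. Every allowed signal has $\E d(X_0)\le C$. The \emph{dispersion} $V$ is the least mean value of $v$ over capacity-achieving input laws, and $\pi$ denotes such a law attaining it. In (G) we have $\pi=\mathcal N(0,P)$, $q=\mathcal N(0,1+P)$, $C=\frac12\log(1+P)$ and
\begin{equation}\label{eq:G}
d(x)=C+\frac{x^2-P}{2(1+P)},\qquad v(x)=\frac{2x^2+P^2}{2(1+P)^2},\qquad V=\frac{P(P+2)}{2(1+P)^2}.
\end{equation}
In (F) we assume $V>0$, which implies $C>0$.

If $X$ is emitted by a stationary Markov chain with at most $e^L$ states, then $E_Z\le E_X\le L$. Our main result holds for each of these three ways of limiting memory.

\begin{theorem}\label{t:pir}
Let $B(L)$ be the supremum of the PIR of $Z$ over all signals with $E_Z\le L$. As $L\to\infty$,
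\[
B(L)=C-\frac{V}{2L}\bigl(\log L+O(\log\log L)\bigr).
\]
The same holds for the supremum over signals with $E_X\le L$, and over ergodic hidden Markov signals with at most $e^L$ states.
\end{theorem}

Thus a PIR within $g$ of $C$ requires, and is possible with, $(V/2+o(1))\,g^{-1}\log(1/g)$ nats of predictive information. The second result gives the exact behaviour of the information rate on the scale $V/2L$. Let $X_{1:n}=(X_1,\dots,X_n)$ and define the \emph{redundancy}
\[
\delta=C-\lim_{n\to\infty}\tfrac1n I(X_{1:n};Z_{1:n}).
\]

\begin{theorem}\label{t:rate}
Fix $\theta\in\mathbb R$. Over all discrete-valued signals with entropy rate at most $C-\theta V/2L$ and with $E_X\le L$, as $L\to\infty$,
\[
\inf\delta=\frac{V}{2L}\bigl(f(\theta)+o(1)\bigr),\qquad f(\theta)=\frac{\theta}{1-e^{-\theta}},\quad f(0)=1 .
\]
The same holds for ergodic hidden Markov signals with at most $e^L$ states and the same bound on the entropy rate.
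\end{theorem}

Dispersion is known to govern the second-order rate of block codes \cite{Str,Hay,PPV}. Lee, Tan and Khisti \cite{LTK} proved second-order achievability results for streaming codes, where the limited resource is delay. The closest earlier work with limited state is that of Viterbi \cite{Vit} and Forney \cite{For} on error exponents of convolutional codes at a fixed rate below capacity. Expanding those exponents formally at capacity suggests the variable $\theta$, but it does not give $f$, and it says nothing about general stationary processes. The leading term $C$ in Theorem~\ref{t:pir} is what one would expect from the extrinsic information of good codes \cite{PSS}. To our knowledge the second terms in both theorems are new.

Section~\ref{s:stat} proves the upper bound in Theorem~\ref{t:pir}, Section~\ref{s:rate} proves the lower bound in Theorem~\ref{t:rate}, and Section~\ref{s:hmm} gives one construction that attains both. Throughout, $L$ is large and $\ell=\log L$. The letter $c$ denotes positive constants that may change from line to line and do not depend on $L$ or on the signal.

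\section{Stationary processes in noise}\label{s:stat}

The information rate between $X$ and $Z$ is $h_\mu-H(Z_0|X_0)$. Writing $Z_{\ne t}=(\past Z_t,\fut Z_t)$, we therefore have
\begin{equation}\label{eq:split}
b_\mu=C-\delta-\eps,\qquad
\begin{aligned}
\delta&=\rho_\mu+C-I(X_0;Z_0),\\
\eps&=r_\mu-H(Z_0|X_0)=I(X_0;Z_0|Z_{\ne0}).
\end{aligned}
\end{equation}
Both $\delta$ and $\eps$ are non-negative. For the PIR to be near $C$, the observations must be almost white, yet each $X_t$ must be almost determined by the observations at other times. We examine the two requirements separately and then show that they conflict unless $E_Z$ is large.

\subsection{Multi-information rate}

Define
\[
S_n=\sum_{t=1}^n\bigl(\iota(X_t,Z_t)-d(X_t)\bigr),\qquad \sigma_n^2=\frac1n\sum_{t=1}^n v(X_t).
\]
We first show that a small $\delta$ keeps $\sigma_n^2$ from falling much below $V$. As in \cite{SV}, the starting point is that the output law is close to $q^n$. Since $H(Z_{1:n})\ge nh_\mu$,
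\[
D(P_{Z_{1:n}}\|q^n)=n\E d(X_0)-I(X_{1:n};Z_{1:n})\le n\delta .
\]
Let $\phi(z)=z^2$ in (G), let $\phi$ be the indicator of an output letter in (F), and put $A=\sum_{t\le n}(\phi(Z_t)-\E_q\phi)$. Under $q^n$ the mean of $e^{\lambda|A|}$ is at most $2e^{cn\lambda^2}$ for small $\lambda>0$. The variational formula for relative entropy gives
\[
\lambda\E|A|\le n\delta+\log2+cn\lambda^2 .
\]
Taking $\lambda$ to be a small multiple of $\sqrt{\delta+1/n}$, we get $\E|A|\le cn\sqrt{\delta+1/n}$. The same bound holds with each $\phi(Z_t)$ replaced by $\E[\phi(Z_t)|X_t]$, because this changes $A$ by a centred variable of variance at most $cn$.

In (G) this bounds $\E|n^{-1}\sum X_t^2-P|$, and $v$ is affine in $x^2$. In (F) it bounds $\E\|\hat\pi W-q\|_1$, where $\hat\pi$ is the empirical law of $X_{1:n}$. Also $C-\sum_x\hat\pi(x)d(x)$ is then non-negative with mean at most $\delta$. The capacity-achieving inputs form the polytope of laws $\pi'$ with $\pi'W=q$ and $\sum_x\pi'(x)d(x)=C$. By Hoffman's theorem \cite{Hof}, the distance from a point to a non-empty polyhedron is at most a constant times the total violation of its defining constraints. In both models we obtain
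\begin{equation}\label{eq:sigma}
\E(V-\sigma_n^2)^+\le c\sqrt{\delta+1/n}.
\end{equation}

Given $X$, the sum $S_n$ has the law of a sum of $n$ independent centred terms with total variance $n\sigma_n^2$ and total absolute third moment at most $cn\sigma_n^2(1+\sigma_n)$. In (F) this holds because the terms are bounded. In (G) the terms are $(2X_tN_t-P(N_t^2-1))/(2+2P)$, and by rotating the noise we may take all the $X_t$ equal. The Berry--Esseen theorem and its $L^1$ version \cite{Gol} then bound the Kolmogorov and Wasserstein distances between the conditional law of $S_n$ and $\mathcal N(0,n\sigma_n^2)$:
\begin{equation}\label{eq:BE}
\mathrm{dist}_{\rm Kol}\le\frac{c(1+\sigma_n)}{\sigma_n\sqrt n},\qquad \mathrm{dist}_{W_1}\le c(1+\sigma_n).
\end{equation}

\subsection{Residual or erasure entropy rate}

Let $O$ denote the observations outside the times $1,\dots,n$, write $p$ for conditional densities of the observations, and put
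\[
G=\log\frac{\prod_{t=1}^nW(Z_t|X_t)}{p(Z_{1:n}|O)},\qquad \gamma_t=\log\frac{W(Z_t|X_t)}{p(Z_t|Z_{\ne t})}.
\]
Polyanskiy and Verd\'u \cite{PV} used Poincar\'e inequalities to show that such information densities have conditional variance $O(n)$. What we need is that the constant is controlled by $\eps$.

Given $(X,O)$, the variables $Z_1,\dots,Z_n$ are independent and $G$ is square integrable; in (G) it grows at most quadratically in $Z_{1:n}$. The difference $G-\gamma_t$ does not involve $Z_t$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} and stationarity give
\[
\E\Var(G|X,O)\le n\,\E\gamma_0^2 .
\]
Now $\E\gamma_0=\eps$ and $\E e^{-\gamma_0}\le1$, so the non-negative variable $\gamma_0+e^{-\gamma_0}-1$ has mean at most $\eps$. For $a\ge0$ and $u\le a$ we have $u^2\le(a+2)(u+e^{-u}-1)$. Hence $\E[\gamma_0^2;\gamma_0\le a]\le(a+2)\eps$.

For the upper tail, let $g$ be the Cauchy density in (G) and the uniform law in (F). By Cauchy--Schwarz,
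\[
(\E e^{\gamma_0/2})^2\le \E\frac{W(Z_0|X_0)}{g(Z_0)}\;\E\frac{g(Z_0)}{p(Z_0|Z_{\ne0})}\le c,
\]
so $\E[\gamma_0^2;\gamma_0>a]\le ce^{-a/4}$. Taking $a=4\ell$ yields
\begin{equation}\label{eq:ES}
\E\Var(G|X,O)\le cn\,(\ell\eps+1/L).
\end{equation}

\subsection{Predictive information rate}

Suppose $E_Z\le L$. We may assume $\delta+\eps\le V\ell/L$, since otherwise the upper bound in Theorem~\ref{t:pir} already holds. Choose the window length
\[
n=\lceil 2L^2/(V\ell)\rceil .
\]
This choice plays the part of the termination length in Viterbi's converse \cite{Vit}. Consider
\[
F=\log\frac{p(Z_{1:n}|O)}{q^n(Z_{1:n})}=\sum_{t=1}^n\iota(X_t,Z_t)-G .
\]
The argument is that $F$ is almost never very negative, but inherits the Gaussian fluctuations of $S_n$. Its mean must therefore be large.

First, $\E e^{-F}\le1$, so $\Pr(F\le-u)\le e^{-u}$ and $\E F^-\le1$. Next,
\[
H(Z_{1:n}|O)=nh_\mu-I(Z_{1:n};\fut Z_n|\past Z_1)\ge nh_\mu-L,
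\]
so $\E G\ge n(C-\delta)-L$ and $\E F\le n\delta+L$. With $m=\E[F|X,O]$, it follows that
\[
\E m^+\le\bar m,\qquad\text{where }\bar m=n\delta+L+1 .
\]
We have the decomposition
\[
F=m+S_n-(G-\E[G|X,O]).
\]
By \eqref{eq:ES} and Chebyshev's inequality, the last bracket exceeds $L/\ell$ in absolute value with probability at most $c\ell^3/L$. Together with the tail bound on $F$, this gives
\begin{equation}\label{eq:rare}
\Pr(S_n\le-m-2L/\ell)\le e^{-L/\ell}+c\ell^3/L\le c\ell^3/L .
\end{equation}

We now bound the same probability from below. By Markov's inequality, $m\le(1+2/\ell)\bar m$ with probability at least $1/\ell$. By \eqref{eq:sigma}, the event $\sigma_n^2<V(1-1/\ell)$ has probability at most $c\ell\sqrt{\ell/L}\le1/(2\ell)$. So with probability at least $1/(2\ell)$, the pair $(X,O)$ satisfies the first condition and not the second. The law of $S_n$ given $(X,O)$ is its law given $X$. Applying \eqref{eq:BE} on this event and comparing with \eqref{eq:rare}, we find
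\[
\Phi(-u)\le \frac{c\ell^4}{L}+\frac{c}{\sqrt n}\le\frac{c\ell^4}{L},\qquad
u=\frac{(1+2/\ell)\bar m+2L/\ell}{\sqrt{nV(1-1/\ell)}},
\]
where $\Phi$ is the standard normal distribution function. Hence $u^2\ge2\ell-c\log\ell$. Since $nV\ge2L^2/\ell$, this says that $\bar m\ge2L(1-c\ell^{-1}\log\ell)$, and so $n\delta\ge L(1-c\ell^{-1}\log\ell)$. By \eqref{eq:split}, every signal with $E_Z\le L$ satisfies
\begin{equation}\label{eq:upper}
b_\mu\le C-\frac{V}{2L}(\ell-c\log\ell).
\end{equation}

\section{Signals of given entropy rate}\label{s:rate}

\subsection{Truncated variation}

For a real sequence $y_1,\dots,y_n$ and an interval $J$ of indices, write $y(J)=\sum_{t\in J}y_t$. For $\Lambda>0$ let
\[
U_\Lambda(y)=\max_{\cJ}\sum_{J\in\cJ}\bigl(y(J)-\Lambda\bigr),
\]
where $\cJ$ ranges over families of disjoint intervals, including the empty family. This is the upward truncated variation of the partial sums. It and the two-sided regulator used below are well understood for Brownian motion \cite{LM,Har}. We derive the two random-walk estimates we need.

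Put $w_0=0$ and let $w_t$ be the point of $[0,\Lambda]$ nearest to $w_{t-1}+y_t$. Write
\[
w_{t-1}+y_t=w_t+u_t^+-u_t^-,
\]
where the overflow $u^+_t\ge0$ is non-zero only if $w_t=\Lambda$, and the underflow $u_t^-\ge0$ is non-zero only if $w_t=0$. Every interval has $y(J)\le\Lambda+u^+(J)$, so $U_\Lambda\le\sum u_t^+$.

For the reverse inequality, divide the overflow times into maximal groups not separated by an underflow. For each group, let $J$ start just after the last zero of $w$ preceding the group, and end at the group's last time. These intervals are disjoint, contain no underflow, and satisfy $y(J)=\Lambda+u^+(J)$. Hence
\begin{equation}\label{eq:reg}
\sum_t u_t^+=U_\Lambda(y),\qquad \sum_t u_t^-=U_\Lambda(y)-\sum_t y_t+w_n .
\end{equation}

Now let the $y_t$ be i.i.d.\ with mean $\bar y$. Suppose first that $\E e^{-\lambda y_1}=1$ for some $\lambda\ne0$. By convexity,
\[
e^{-\lambda(w_{t-1}+y_t)}\ge e^{-\lambda w_t}-\lambda e^{-\lambda\Lambda}u_t^++\lambda u_t^- .
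\]
Taking expectations, summing over $t$ and using \eqref{eq:reg} gives
\[
\lambda(1-e^{-\lambda\Lambda})\,\E U_\Lambda\le\lambda n\bar y+\E(1-e^{-\lambda w_n}-\lambda w_n)\le\lambda n\bar y .
\]
The coefficient on the left is positive for either sign of $\lambda$, so
\begin{equation}\label{eq:Uup}
\E U_\Lambda(y)\le\frac{n\bar y}{1-e^{-\lambda\Lambda}}.
\end{equation}

Suppose instead that $|y_1|\le\tau\Lambda$ with $\tau\le1$. Let $\nu=\E y_1^2>0$ and assume that $\vartheta=2\bar y\Lambda/\nu$ lies in a fixed bounded set. Choose $\varphi$ with
\[
\varphi'(w)=\frac{1-e^{-\vartheta w/\Lambda}}{1-e^{-\vartheta}},
\]
read as $w/\Lambda$ if $\vartheta=0$. Then $\varphi'(0)=0$, $\varphi'(\Lambda)=1$ and $\bar y\varphi'+\frac\nu2\varphi''=\nu f(\vartheta)/2\Lambda$. On $[-\Lambda,2\Lambda]$ we have $|\varphi''|\le c/\Lambda$ and $|\varphi'''|\le c/\Lambda^2$. Taylor's theorem gives
\begin{align*}
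\E[\varphi(w_{t-1}+y_t)-\varphi(w_{t-1})]&\ge\frac{\nu}{2\Lambda}(f(\vartheta)-c\tau),\\
\varphi(w_{t-1}+y_t)-\varphi(w_t)&\le u_t^++c\tau(u_t^++u_t^-).
\end{align*}
Summing over $t$, and using \eqref{eq:reg} and $|\bar y|\le c\nu/\Lambda$, we obtain
\begin{equation}\label{eq:Ulow}
\liminf_{n\to\infty}\frac{\E U_\Lambda(y)}{n}\ge\frac{\nu}{2\Lambda}\bigl(f(\vartheta)-c\tau\bigr).
\end{equation}

\subsection{Information rate}

Let $X$ be as in Theorem~\ref{t:rate} and put $R=C-\theta V/2L$. For every $n$,
\begin{equation}\label{eq:block}
H(X_{1:n})=H(X_{1:n}|\past X_1)+I(X_{1:n};\past X_1)\le nR+L .
\end{equation}
We may assume $\delta\le c/L$. We will bound the information by \eqref{eq:block} on stretches where the noise happens to be favourable, and by what the channel can carry elsewhere. To do so we need a description of the noise that is independent of the signal.

Fix an integer $K\ge2$, on which constants may now depend. Divide time into $N$ cells of length $\kappa=\lceil L^{3/2}\rceil$, and let $X^j$, $Z^j$ and $S^j$ be the signal, the observations and the sum of $\iota-d$ in cell $j$. Apply to $S^j$ its conditional distribution function given $X^j$, with independent randomisation at atoms, to get a uniform variable $\Upsilon_j$. Let $\Xi_j=\lceil K\Upsilon_j\rceil$. The $\Xi_j$ are i.i.d.\ uniform on $\{1,\dots,K\}$ and independent of $X$. Put $e(i)=\E[S^j|\Xi_j=i]$. This does not depend on $j$, and $\E e(\Xi_j)=0$.

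Condition on $\Xi=\xi$. The law of $X$ is unchanged, and the cells are independent channels with densities at most $KW^\kappa$. Comparing with the output law $q^\kappa$ gives
\[
I(X^j;Z^j|\Xi=\xi)\le\log K+\kappa C+e(\xi_j).
\]
For independent channels, the total mutual information is at most the sum of the mutual informations over any partition of the cells. Let $\cJ$ be a family of disjoint intervals of cells. Use \eqref{eq:block} on each $J\in\cJ$ and the last bound on each remaining cell. With $y_j=\kappa(C-R)+e(\xi_j)$, the result is
\[
I(X_{1:N\kappa};Z_{1:N\kappa}|\Xi=\xi)\le\sum_{j=1}^N\bigl(\log K+\kappa C+e(\xi_j)\bigr)-\sum_{J\in\cJ}\bigl(y(J)-L\bigr).
\]
We may choose the best $\cJ$ separately for each $\xi$. Conditioning on $\Xi$ can only increase the mutual information, because $\Xi$ is independent of $X$. Averaging over $\xi$ gives
\begin{equation}\label{eq:genie}
\delta\ge\liminf_{N\to\infty}\frac{\E U_L(y)}{N\kappa}-\frac{\log K}{\kappa},
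\end{equation}
where the $y_j$ are now i.i.d.

Let $a_i=\E[\Phi^{-1}(\Upsilon_j)|\Xi_j=i]$ and $\alpha_K=K^{-1}\sum_i a_i^2$. Then $\alpha_K>0$, and $\alpha_K\to1$ as $K\to\infty$. Let $\bar\sigma=\E\sigma_\kappa$. It is bounded, and $\bar\sigma\ge\sqrt V-o(1)$ by \eqref{eq:sigma}. The quantile coupling attains the Wasserstein distance, so \eqref{eq:BE} gives
\[
|e(i)-\bar\sigma\sqrt\kappa\,a_i|\le c .
\]
Thus $|y_j|\le cL^{3/4}$ and $\E y_j=\kappa\theta V/2L$, while $\E y_j^2=\kappa V'$ with $\alpha_KV-o(1)\le V'\le c$. Substituting \eqref{eq:Ulow} into \eqref{eq:genie},
\[
2L\delta\ge V'f(\theta V/V')-o(1).
\]
The function $V'\mapsto V'f(\theta V/V')$ is continuous and increasing for every real $\theta$. Letting $L\to\infty$ and then $K\to\infty$, we conclude that, uniformly over the signals in Theorem~\ref{t:rate},
\begin{equation}\label{eq:lower}
\delta\ge\frac{V}{2L}\bigl(f(\theta)-o(1)\bigr).
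\end{equation}

\section{Hidden Markov processes}\label{s:hmm}

We attain \eqref{eq:upper} and \eqref{eq:lower} with a walk on a random trellis. Random trellises, and their analysis by paths that leave and rejoin the true one, are classical \cite{Vit,For}. Ours has one special feature: the number of edges leaving a node depends on its label. This cancels the fluctuations of $d(X_t)$, which in (G) would otherwise replace $V$ by a larger constant.

Let $0<|\eta|\le V\ell/L$, and set
\[
k=\lceil\sqrt L\rceil,\quad T=\lceil L^8\rceil,\quad n=kT,\quad M=\lfloor e^L/2n\rfloor,\quad \Lambda=\log M-3kC-2\log T .
\]
Note that $\Lambda=L-O(\sqrt L)$. The trellis $\cT$ has $T$ levels of $M$ nodes each. Every node receives an independent label $(x_1,\dots,x_k)$ with law $\pi^k$, and the degree
\[
D=\Bigl\lfloor\exp\Bigl(\min\Bigl\{\sum_{i=1}^k d(x_i),\,2kC\Bigr\}-k\eta\Bigr)\Bigr\rfloor .
\]
Except at the last level, $D$ edges leave the node, and each ends at an independent uniform node of the next level. On the support of $\pi$, the function $d$ equals $C$ in (F) and is at least $C-P/(2+2P)>0$ in (G). So $e^{k/c}\le D\le e^{3kC}$.

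The walk starts at a uniform node of level 1, follows uniformly chosen edges, and emits the labels it visits. This produces $X_{1:n}$, which is observed as $Z_{1:n}$. Averaged over $\cT$, the $X_t$ are i.i.d.\ with law $\pi$. Hence the variables
\[
y_t=\iota(X_t,Z_t)-d(X_t)+\eta
\]
are i.i.d.\ with mean $\eta$ and variance $V$. For small $\lambda$ we have $\log\E e^{-\lambda y_t}=-\lambda\eta+V\lambda^2/2+O(\lambda^3)$. So there is $\lambda=2\eta/V+O(\eta^2)$ with
\begin{equation}\label{eq:lambda}
\E e^{-\lambda y_t}=1,\qquad \lambda\Lambda=2\eta L/V+o(1).
\end{equation}

Let $D_j$ be the degree of the node visited at level $j$, and put
\[
Y_j=\sum_{t\text{ in level }j}\iota(X_t,Z_t)-\log D_j .
\]
Then $Y_j$ exceeds the sum of the $y_t$ over level $j$ by a non-negative amount, which comes from the minimum and the rounding in $D$. By a Chernoff bound its mean is at most $e^{-k/c}$.

Let $A_j(s,s')$ be the fraction of the edges from node $s$ of level $j$ that end at $s'$. Let $R_j(s)$ be the likelihood of the level-$j$ observations under the label of $s$, divided by their density under $q^k$. Let $\cH$ record the visited nodes, their labels, the edges taken, and $Z_{1:n}$. We use two facts.
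\begin{itemize}
\item[(i)] Given $\cH$, the labels of unvisited nodes are independent with law $\pi^k$. Since $\pi W=q$, each such node has $\E[R_j(s)|\cH]=1$. This remains true if the factor for one time is omitted.
\item[(ii)] Given $\cH$ and all labels, the matrices $A_j$ are independent. The mean of $A_j(s,s')$ is at most $1/M$, unless $s$ and $s'$ are both visited. In that case the mean is at most $1/M+1/D_j$, and the value is at least $1/D_j$.
\end{itemize}

\subsection{Information rate}

We have $I(X_{1:n};Z_{1:n}|\cT)=nC-\E\log\Omega$, where
\[
\Omega=\frac{p(Z_{1:n}|\cT)}{q^n(Z_{1:n})}=\sum_{s_1,\dots,s_T}\frac1M\prod_{j<T}A_j(s_j,s_{j+1})\prod_{j\le T}R_j(s_j).
\]
Take the mean given $\cH$ using (i) and (ii), and expand each factor $1/M+1/D_j$ into two terms. Group the terms according to the set of levels at which $s_j$ is the visited node, and the consecutive pairs of these levels that carry a factor $1/D_j$. Linking those pairs identifies each group with a family $\cJ$ of disjoint intervals of levels.

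A level outside these intervals has fewer than $M$ possible nodes and an incoming factor $1/M$, so it contributes at most 1. An interval $J=[a,b]$ contributes
\[
\frac{D_b}{M}e^{Y(J)}\le T^{-2}e^{Y(J)-\Lambda}.
\]
There are at most $T^2$ intervals, so
\[
\E[\Omega|\cH]\le e^{U_\Lambda(Y)}\sum_{\cJ}T^{-2|\cJ|}\le e^{U_\Lambda(Y)}(1+T^{-2})^{T^2}\le e^{U_\Lambda(Y)+1}.
\]
Also $\E U_\Lambda(Y)\le\E U_\Lambda(y)+Te^{-k/c}$. Jensen's inequality and \eqref{eq:Uup} now give
\begin{equation}\label{eq:ensI}
I(X_{1:n};Z_{1:n}|\cT)\ge nC-\frac{n\eta}{1-e^{-\lambda\Lambda}}-2 .
\end{equation}

\subsection{Residual or erasure entropy rate}

In this subsection assume $\eta\ge1/L$, and let $Z_{\ne t}$ refer to the block $Z_{1:n}$. Fix a time $t$ with $L^4<t\le n-L^4$, lying in level $j$. Draw a second node sequence independently from the posterior given $(\cT,Z_{\ne t})$. Let $p_t$ be the probability that it differs from the walk at level $j$.

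If it does differ, there is a maximal interval $J=[a,b]$ of levels containing $j$ on which the two sequences differ throughout. Define the weight of a segment on $J$ as the product of its likelihood ratios, with time $t$ omitted, and of the transition probabilities into, along and out of it. Here the neighbouring nodes are the visited ones, and the probability of entering level 1 is $1/M$. Replacing a given segment by the visited segment is injective on node sequences and changes only this weight. So the posterior probability of $J$ is at most the total weight of the segments that differ throughout $J$, divided by the weight of the visited segment.

If $1<a$ and $b<T$, then by (i) and (ii) the numerator has mean at most $1/M$ given $\cH$, and the denominator is at least $e^{Y(J)-\iota(X_t,Z_t)}/D_{a-1}$. Otherwise the numerator has mean at most 1, and the denominator is at least $e^{Y(J)-\iota(X_t,Z_t)}/M$. Hence
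\begin{equation}\label{eq:odds}
\Pr(J|\cH)\le e^{\iota(X_t,Z_t)-Y(J)}\times
\begin{cases}T^{-2}e^{-\Lambda}&\text{if }1<a\text{ and }b<T,\\ M&\text{otherwise.}\end{cases}
\end{equation}
We exclude three events, all determined by $\cH$.

The first is $\iota(X_t,Z_t)>\sqrt L$. It has probability at most $ce^{-\sqrt L/c}$.

The second is that some interval of times containing $t$ and one of $1,n$ has $y$-sum below $2L$. Such an interval has length at least $L^4$, and $\E e^{-\lambda y_1/2}\le e^{-\eta^2/3V}$. A Chernoff bound and a union bound give probability at most $e^{-L^2/c}$.

The third is that some interval of times containing $t$ has $y$-sum below $-\Lambda+2\sqrt L$. Split the interval between $t$ and $t+1$. The greatest falls of the partial sums on the two sides are independent. By \eqref{eq:lambda} and the maximal inequality for non-negative martingales, each exceeds $u$ with probability at most $e^{-\lambda u}$. Their sum therefore exceeds $u$ with probability at most $(1+\lambda u)e^{-\lambda u}$. As $\lambda\sqrt L\to0$, the third event has probability at most $c(1+\lambda\Lambda)e^{-\lambda\Lambda}$.

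Outside these events, the sum of \eqref{eq:odds} over $J$ is at most $e^{-\sqrt L}+2TMe^{\sqrt L-2L}$. Thus
\[
p_t\le c(1+\lambda\Lambda)e^{-\lambda\Lambda}+L^{-3}.
\]
We next convert this into
\[
I(X_t;Z_t|Z_{\ne t},\cT)\le c\ell p_t+cL^{-2}.
\]
In (F) this follows from Fano's inequality. In (G), let $X_t'$ be the symbol at time $t$ on the second sequence. By convexity of relative entropy, the information is at most $\frac12\E(X_t-X'_t)^2$. Both symbols have law $\mathcal N(0,P)$ and they differ with probability at most $p_t$, so truncating them at a large multiple of $\sqrt\ell$ gives the claim.

Each of the $O(L^4)$ remaining times contributes at most $\E d(X_t)=C$. Altogether,
\begin{equation}\label{eq:ensR}
\frac1n\sum_{t=1}^nI(X_t;Z_t|Z_{\ne t},\cT)\le c\ell(1+\lambda\Lambda)e^{-\lambda\Lambda}+cL^{-2}.
\end{equation}

\subsection{Predictive information rate}

It remains to select one trellis and make the signal stationary. For a fixed trellis put
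\[
I_\cT=I(X_{1:n};Z_{1:n}),\qquad B_\cT=I_\cT-\sum_{t=1}^nI(X_t;Z_t|Z_{\ne t}).
\]
In (F), call every trellis good. In (G), let $P_\cT=\E[\sum_tX_t^2|\cT]$, and call $\cT$ good if $P_\cT\le nP+n^{3/4}$. The variable $P_\cT$ has mean $nP$ and variance at most $2nP^2$, so a trellis is bad with probability at most $cn^{-1/2}$. Since $B_\cT\le I_\cT\le P_\cT/2$, Cauchy--Schwarz shows that bad trellises contribute at most $cn^{3/4}$ to the mean of $B_\cT$ or $I_\cT$. For either quantity, then, some good trellis attains at least its mean minus $cn^{3/4}$.

Fix a good trellis and concatenate independent walks on it. In (G), follow each walk by $\lceil n^{3/4}/P\rceil$ zeros, so that the average power is at most $P$. Let $n'=n(1+O(L^{-2}))$ be the period, and shift the sequence by an independent uniform phase $\Theta$. The resulting signal is emitted by a stationary irreducible Markov chain, whose state is the position in the period together with the current node. It has at most $Mn+n'-n\le e^L$ states.

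The phase does not affect $h_\mu$ or $r_\mu$. By stationarity $I(Z_t;\Theta|\past Z_t)$ is the same for all $t$, and its sum over $t\ge0$ is $I(Z_0,\fut Z_0;\Theta|\past Z_0)\le\log n'$. So this sum is zero, and conditioning on $\Theta$ changes neither rate. Given $\Theta$ the blocks are independent, and therefore
\[
C-\delta=I_\cT/n',\qquad b_\mu=B_\cT/n' .
\]

Take $\eta=\frac{V}{2L}(\ell+2\log\ell)$. Then $\lambda\Lambda=\ell+2\log\ell+o(1)$ by \eqref{eq:lambda}. Selecting the trellis by $B_\cT$ and using \eqref{eq:ensI} and \eqref{eq:ensR}, we obtain
\[
b_\mu\ge C-\frac{V}{2L}(\ell+2\log\ell+c).
\]
This signal belongs to the smallest of the three classes in Theorem~\ref{t:pir}, and \eqref{eq:upper} holds for the largest. Theorem~\ref{t:pir} is proved.

For Theorem~\ref{t:rate}, take $\eta=\theta'V/2L$ with $\theta'>\theta$ fixed and non-zero, and select the trellis by $I_\cT$. On a good trellis the entropy of a block is at most
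\[
\log M+\sum_j\E[\log D_j|\cT]\le L+\E\Bigl[\sum_t d(X_t)\Bigm|\cT\Bigr]-n\eta\le n(C-\eta)+cn^{3/4},
\]
using \eqref{eq:G} in (G). So the entropy rate is at most $C-\eta+cL^{-2}\le C-\theta V/2L$. By \eqref{eq:lambda} and \eqref{eq:ensI},
\[
\delta\le\frac{V}{2L}\bigl(f(\theta')+o(1)\bigr).
\]
Letting $\theta'$ decrease to $\theta$ and recalling \eqref{eq:lower} proves Theorem~\ref{t:rate}.

\section{Examples}

\subsection{Gaussian signals}

Let $X$ be Gaussian in model (G). Let $S$ be the density of the absolutely continuous part of its spectrum, put $u=1+S$, and write $\langle\cdot\rangle$ for the average over frequency. The classical prediction and interpolation formulae of Szeg\H{o} and Kolmogorov (see \cite{Geo}) give the expression discussed in \cite{AP12},
\[
b_\mu=\tfrac12\bigl(\langle\log u\rangle+\log\langle1/u\rangle\bigr).
\]
Suppose $\langle S\rangle>0$, and define $s=\langle S\rangle/\langle S/u\rangle$ and $\beta=\langle S\rangle/(s-1)$. Jensen's inequality gives $s\ge1+\langle S\rangle$, so $0<\beta\le1$. Let $u_*$ equal $s$ on a fraction $\beta$ of the frequencies and 1 elsewhere. Then $\langle u_*\rangle=\langle u\rangle$ and $\langle1/u_*\rangle=\langle1/u\rangle$.

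Let $Q$ be the quadratic that meets $u\log u$ at 1 and is tangent to it at $s$. The third derivative of $u\log u$ is negative, so the Hermite remainder formula gives $\log u\le Q(u)/u$ for $u\ge1$, with equality at 1 and $s$. As $Q(u)/u$ is a linear combination of $u$, 1 and $1/u$, it follows that $\langle\log u\rangle\le\langle\log u_*\rangle$. Finally, $\beta\log s+\log(1-\beta+\beta/s)$ is non-decreasing in $s\ge1$, so all the available power may be used. Hence
\[
\max_{X\text{ Gaussian}}b_\mu=\max_{0<\beta\le1}\frac12\left[\beta\log\Bigl(1+\frac P\beta\Bigr)+\log\Bigl(1-\frac{\beta P}{\beta+P}\Bigr)\right],
\]
attained by a spectrum that is constant on a band and zero outside it.

This maximum is strictly below $C$. As $P\to\infty$ the gap is $\frac12\log\log P+O(1)$. As $P\to0$ the ratio to $C$ tends to $\max_{a>0}\bigl(\log(1+a)/a-1/(1+a)\bigr)\approx0.216$. No amount of memory lets a Gaussian signal approach the bound of Theorem~\ref{t:pir}.

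\subsection{Finite-state codes}

A signal with entropy rate exactly $R=C-\theta V/2L$ leaves an equivocation of $R-C+\delta$ per symbol about $X$ given $Z$. By Theorem~\ref{t:rate}, if it is generated with $e^L$ states, this is at least
\[
\frac{V}{2L}\Bigl(\frac{\theta}{e^\theta-1}-o(1)\Bigr).
\]
The bound is attained at entropy rate $R-o(1/L)$. Indeed $f$ is strictly increasing, so signals that asymptotically attain the infimum in Theorem~\ref{t:rate} must have such an entropy rate. In particular, the best code with $e^L$ states operating at capacity loses asymptotically $V/2L$ nats per symbol.

\subsection{Parity processes}

The assumption $V>0$ cannot be dropped without changing the scale of the answer. For the noiseless binary channel, concatenate independent uniform even-parity blocks of length $m$ \cite{AP10}, with a random phase. This uses $O(m)$ states and has $b_\mu=(1-1/m)\log2$, so $C-B(L)=O(e^{-L})$. If each bit is instead flipped with a fixed probability $p\in(0,\frac12)$, Theorem~\ref{t:pir} gives
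\[
C-B(L)\sim\frac{p(1-p)}{2}\Bigl(\log\frac{1-p}{p}\Bigr)^2\,\frac{\log L}{L}.
\]

\section{Discussion and conclusions}

Observation noise bounds the PIR, as anticipated in \cite{AP12}, and the least upper bound is the Shannon capacity. It also changes which processes come close to the bound. By \eqref{eq:split} their observations have vanishing multi-information rate, so they are nearly white, unlike the smooth processes singled out in the noiseless Gaussian case. Their hidden symbols are nevertheless almost determined by the surrounding observations. They behave as good error-correcting codes.

The two remedies suggested in \cite{AP12}, quantisation and noise, have different effects. With a finite alphabet and no noise, one parity check brings the PIR within $g$ of its ceiling using $\log(1/g)+O(1)$ nats of memory. With noise, every process that does so must carry at least $(V/2-o(1))g^{-1}\log(1/g)$ nats from its past to its future. Near the maximum, the PIR and the predictive information are therefore tied together by a law whose constant is the dispersion of the observation channel.

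We have not determined the coefficient of $\log\log L$ in Theorem~\ref{t:pir}. The upper bound uses a single window, and a sharper one would presumably have to combine windows of many lengths and positions, as the proof of Theorem~\ref{t:rate} does.

\end{document}
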